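# On the Convergence Threshold of the Tilted Augustin Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tilted Augustin operator of order $\alpha$ and exponent $\beta$ makes the Augustin mean locally attracting for all finite channels iff $\beta<2/(1\vee\alpha)$. This condition is shown to guarantee convergence for all finite channels and all strictly positive initial points iff $\alpha\ge 1/2$. For every $\alpha<1/2$ and every $\beta<2$ sufficiently close to $2$, a finite channel with a nonconstant periodic orbit is constructed. Convergence for these orders is established for $\beta<1/(1-\alpha)$. The convergence proof does not use the monotonicity of the conditional Rényi divergence, whose known range is shown to be maximal up to an endpoint. For general alphabets with finite Augustin information and a bounded initial log-density, the same proof gives an alphabet-independent geometric rate for the images of the iterates under the Augustin operator.

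## I. Introduction

Augustin's information measures describe the error exponents of constrained codes [1], [2]. They are defined through a minimization that has no closed form solution in general, so the minimizer, called the Augustin mean, is computed by iteration. Augustin's own iteration converges for orders $\alpha\in(0,1)$; see [1], [2, Lemma 13].

Cheng and Nakiboğlu [3] proved that the mean exists on general alphabets and is a fixed point of the Augustin operator $\mathtt T$. To reach orders above one, they introduced the tilted Augustin operator

$$\mathtt T^\beta(q)\propto \mathtt T(q)^{\beta}q^{1-\beta}.$$

By [3, Lemma 6], it decreases the conditional Rényi divergence if $\alpha<1$ and $\beta\le1$, or if $\alpha>1$ and $\beta<1\wedge\frac1{\alpha-1}$. The guaranteed decrease is at least

$$\tfrac12\,\beta\bigl(2-\beta(1\vee\alpha)\bigr)\|\mathtt T(q)-q\|^2 .$$

This expression stays positive up to $\beta=2/(1\vee\alpha)$, well outside the range in which it is proved. We ask how far $\beta$ can be raised.

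For finite alphabets, linear convergence has since been established for two particular exponents.

1. For $\beta=1$, it follows for $\alpha<1$ from the work of Cheung, Cole, and Tao on Fisher markets [4], as explained in [6]. Tsai, Wang, Cheng, and Li [5] prove it for $\alpha\in(1/2,1)\cup(1,3/2)$ by a contraction argument.
2. For $\beta=1/\alpha$, Chu, Tseng, and Li [6] obtain the rate $|1-1/\alpha|$ for $\alpha>1/2$. They also show that this iteration can fail for $\alpha\le1/2$. There $\beta\ge2$, so even local stability can be lost.

The argument of [5] extends to $|1-\alpha\beta|+\beta|1-\alpha|<1$. This covers $\beta<2$ for $\alpha\in(1/2,1)$, but only $\beta<2/(2\alpha-1)$ for $\alpha>1$, and nothing for $\alpha\le1/2$. The gap between local and global convergence has also been studied for the overrelaxed Sinkhorn algorithm [7], [8] and for the relaxed EM algorithm [9], which is the formal case $\alpha=0$.

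We show that the monotonicity range of [3] can gain at most its missing endpoint. Nevertheless, on finite alphabets the iteration converges globally for all $\beta<2/(1\vee\alpha)$ when $\alpha\ge1/2$, and for no larger exponent in general. For large orders this nearly doubles the ranges above. Our main construction shows that the same statement is false for every $\alpha<1/2$: periodic orbits can coexist with a locally attracting Augustin mean.

In §II, we fix the notation, state the main theorem, and treat two binary examples. In §III, we prove convergence. In §IV, we reduce the existence of periodic orbits to a finite system of max-plus inequalities, which is solved in Appendix B. In §V, we discuss what remains open.

## II. Preliminaries

Let $\alpha,\beta\in(0,\infty)$. Let $W$ be a channel with a countably generated output $\sigma$-algebra, let $p$ be an input distribution, and let $q_p$ be the induced output distribution. We write $D_\alpha$ for the Rényi divergence, $\|\cdot\|$ for the total variation norm, and

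$$D_\alpha(W\|q|p)=\int D_\alpha(W(x)\|q)\,p(\mathrm dx),\qquad I_\alpha(p;W)=\inf_q D_\alpha(W\|q|p).$$

Throughout, $I_\alpha(p;W)<\infty$. The tilted channel $W_\alpha^q(x)$ is the probability measure proportional to $W(x)^\alpha q^{1-\alpha}$, and $\mathtt T(q)=\int W^q_\alpha(x)\,p(\mathrm dx)$. We study the iteration

$$q_{t+1}=\mathtt T^\beta(q_t). \tag{1}$$

We call $(W,p)$ a *finite pair* if both alphabets are finite and $q_p$ is strictly positive. We use the following from [3, Lemmas 5 and 7]: the infimum has a unique minimizer $q_*$, it satisfies $\mathtt T(q_*)=q_*$, and it is strictly positive for finite pairs.

**Definition 1.** The exponent $\beta$ is *locally safe* for the order $\alpha$ if, for every finite pair, $q_t\to q_*$ for all $q_0$ in some neighborhood of $q_*$. It is *globally safe* if, for every finite pair, $q_t\to q_*$ for all strictly positive $q_0$.

**Theorem 1.**

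(a) For any $\alpha>0$, the exponent $\beta$ is locally safe iff $\beta<2/(1\vee\alpha)$.

(b) For $\alpha\ge1/2$, the exponent $\beta$ is globally safe iff $\beta<2/(1\vee\alpha)$.

(c) For $\alpha<1/2$, every $\beta<1/(1-\alpha)$ is globally safe. However, there is a $\beta_0(\alpha)<2$ such that for every $\beta\in(\beta_0(\alpha),2)$, some finite pair has a nonconstant periodic orbit of (1) consisting of strictly positive distributions.

The necessity claims in (a) and (b) follow from two examples. They also delimit the monotonicity range.

**Example 1 (Noiseless Binary Channel).** Here $\mathtt T(q)=p=q_*$. Each step multiplies the difference between the log-odds of $q_t$ and of $q_*$ by $1-\beta$. Thus no $\beta\ge2$ is locally safe.

For $\beta>1$, take $0<p(1)<(\beta-1)p(0)$ and $q(1)/q(0)=e^{-L}$. As $L\to\infty$, one step changes the conditional divergence from $p(1)L+O(1)$ to $(\beta-1)p(0)L+O(1)$, which is an increase.

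**Example 2 (Useless Binary Channel).** Let $W(x)=(1-\epsilon,\epsilon)$ for all $x$. The log-odds difference is now multiplied by $1-\alpha\beta$. Thus no $\beta\ge2/\alpha$ is locally safe.

For $\beta(\alpha-1)>1$, take $q$ uniform, so that the divergence is at most $\ln2$. After one step it is at least $\frac{\alpha(\beta(\alpha-1)-1)}{\alpha-1}\ln\frac1\epsilon-O(1)$, which is unbounded as $\epsilon\downarrow0$.

Hence monotonicity for all channels requires both $\beta\le1$ and $\beta(\alpha-1)\le1$.

We now rewrite (1) in logarithmic coordinates. Let $(X,Y)$ have the law $p\circledast W_\alpha^{q_*}$. Then $Y$ has the law $q_*$ by the fixed point property. For a bounded function $v$ of $Y$, define

$$f_v=\ln \mathbf E[e^{v}|X],\qquad F(v)=\mathbf E[f_v],\qquad Sv=-\ln\mathbf E[e^{-f_v}|Y].$$

The map $S$ is a Sinkhorn step, and $\|Sv\|_\infty\le\|v\|_\infty$. Suppose that $\mathrm dq/\mathrm dq_*\propto e^u$ with $u$ bounded, and put $v=(1-\alpha)u$. Then $W^q_\alpha(x)$ has density $e^{v-f_v(x)}$ with respect to $W_\alpha^{q_*}(x)$. Therefore $\mathrm d\mathtt T(q)/\mathrm dq_*=e^{v-Sv}$.

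Start from a bounded $u_0=\ln(\mathrm dq_0/\mathrm dq_*)$ and set

$$v_t=(1-\alpha)u_t,\qquad s_t=Sv_t,\qquad m_t=e^{v_t-s_t},$$

$$u_{t+1}=(1-\beta)u_t+\beta\ln m_t. \tag{2}$$

Each $u_t$ is bounded, $\mathrm dq_t/\mathrm dq_*\propto e^{u_t}$, and $m_t=\mathrm d\mathtt T(q_t)/\mathrm dq_*$. In particular $\mathbf E[m_t]=1$. Put $a=\alpha\beta-1$ and $b=\beta(\alpha-1)$, so that $b-a=1-\beta$. Then (2) gives

$$v_{t+1}=-av_t+bs_t=(1-\beta)v_t-b\ln m_t=(1-\beta)s_t-a\ln m_t. \tag{3}$$

**Lemma 1.** For a finite pair, the derivative of $u_t\mapsto u_{t+1}$ at its fixed point $0$ has spectral radius at most $|1-\beta|\vee|1-\alpha\beta|$.

*Proof.* The derivative is $-aI+bK$, where $Ku=\mathbf E[\mathbf E[u|X]|Y]$. The operator $K$ is self-adjoint on $L^2(q_*)$ with spectrum in $[0,1]$. Hence the eigenvalues lie between $-a$ and $b-a$. ∎

Lemma 1 and the two examples prove Theorem 1(a).

## III. Convergence Without Monotonicity

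**Theorem 2.** Suppose that $\alpha\ge1/2$ and $\beta<2/(1\vee\alpha)$, or that $\alpha<1/2$ and $\beta<1/(1-\alpha)$. There are constants $C<\infty$ and $\rho\in(0,1)$, depending only on $\alpha$ and $\beta$, with the following property. If $I_\alpha(p;W)<\infty$ and $q_0$ is equivalent to $q_*$ with $B=\|\ln(\mathrm dq_0/\mathrm dq_*)\|_\infty<\infty$, then

$$D_1(q_*\|\mathtt T(q_t))\le CB\rho^t\qquad\text{for all }t\ge0. \tag{4}$$

If in addition $\beta\le1$ or the pair is finite, then $\|q_t-q_*\|\to0$ geometrically.

Theorem 2 gives the convergence claims in Theorem 1(b) and (c). Its proof compares each iterate with several earlier ones through the following inequalities.

**Lemma 2.** Let $v,v',v^1,\dots,v^n$ be bounded. If $\theta_i\ge0$ and $\sum_i\theta_i\le1$, then

$$F(v)\le\sum_i\theta_iF(v^i)+\ln\mathbf E\Bigl[e^{v-\sum_i\theta_iSv^i}\Bigr]. \tag{5}$$

If $\lambda\ge1$ and $m=e^{v-Sv}$, then

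$$\mathbf E\bigl[me^{\lambda(Sv'-Sv)}\bigr]\le\mathbf E\bigl[me^{\lambda(v'-v)}\bigr]. \tag{6}$$

*Proof.* We have

$$\begin{aligned}F(v)-\sum_i\theta_iF(v^i)&\overset{(a)}\le\ln\mathbf E\Bigl[e^{f_v}\prod_ie^{-\theta_if_{v^i}}\Bigr]\\&\overset{(b)}=\ln\mathbf E\Bigl[e^{v}\prod_ie^{-\theta_if_{v^i}}\Bigr]\\&\overset{(c)}\le\ln\mathbf E\Bigl[e^{v}\prod_ie^{-\theta_iSv^i}\Bigr],\end{aligned}$$

where $(a)$ is Jensen's inequality, $(b)$ is the definition of $f_v$, and $(c)$ is Hölder's inequality conditioned on $Y$.

For (6), let $\mathbf E_v$ be the expectation under the law with density $e^{v-f_v}$. Its $Y$-marginal has density $m$. With $\Delta=f_{v'}-f_v$, we have

$$e^{\Delta}=\mathbf E_v[e^{v'-v}|X],\qquad e^{-(Sv'-Sv)}=\mathbf E_v[e^{-\Delta}|Y].$$

The convexity of $z^{-\lambda}$ and of $z^\lambda$ gives $\mathbf E_v[e^{\lambda(Sv'-Sv)}]\le\mathbf E_v[e^{\lambda\Delta}]\le\mathbf E_v[e^{\lambda(v'-v)}]$. ∎

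**Lemma 3.** Under the hypotheses of Theorem 2, $F(v_t)\le C_1B\rho_1^t$, where $C_1<\infty$ and $\rho_1\in(0,1)$ depend only on $\alpha$ and $\beta$.

Lemma 3 is proved in Appendix A. It bounds $F(v_t)$ from one side only, but this is enough.

*Proof of Theorem 2.* Let $\mu_t=\mathbf E[v_t]$ and $\sigma_t=\mathbf E[s_t]$. Then

$$d_t:=D_1(q_*\|\mathtt T(q_t))=\sigma_t-\mu_t\ge0.$$

Jensen's inequality gives $\sigma_t\le F(v_t)$, so $\mu_t\le\sigma_t\le C_1B\rho_1^t$. By (3), $\mu_{t+1}=-a\mu_t+b\sigma_t$. Thus $\mu_{t+1}$ lies between $(1-\beta)\mu_t$ and $-a\mu_t+bC_1B\rho_1^t$, and

$$|\mu_{t+1}|\le(|1-\beta|\vee|a|)\,|\mu_t|+|b|C_1B\rho_1^t .$$

Since $|1-\beta|\vee|a|<1$ and $|\mu_0|\le|1-\alpha|B$, the bound $d_t\le C_1B\rho_1^t+|\mu_t|$ yields (4).

Next, Pinsker's inequality gives

$$\mathbf E|\ln m_t|\le d_t+2\mathbf E[(m_t-1)^+]\le d_t+\sqrt{2d_t}.$$

Hence $\mathbf E|u_t|\to0$ geometrically by (2). This settles the claim for finite pairs. If $\beta\le1$, then (2) and Hölder's inequality give $\mathbf E[e^{u_t}]\le1$ for all $t$. Therefore $D_1(q_*\|q_t)\le\mathbf E|u_t|$, and Pinsker's inequality applies again. ∎

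**Remark 1.** For $\alpha>1/3$, Theorem 2 covers $\beta=2/(1+\alpha)$. By Lemma 1, for every finite pair and every strictly positive $q_0$, this exponent gives

$$\limsup_{t\to\infty}\|q_t-q_*\|^{1/t}\le\frac{|1-\alpha|}{1+\alpha}.$$

Examples 1 and 2 show that no fixed exponent has a smaller worst-case asymptotic rate.

## IV. Periodic Orbits for Orders Below One Half

We prescribe an orbit and then find a channel that produces it, as is done for the heavy-ball method in [10]. The probabilities will be exponential in a large parameter $\Lambda$, so that sums behave like maxima. From now on, $v$, $s$, and $f$ denote exponents on this scale.

Fix a period $N$. A *path* is a function $w:\mathbb Z_N\to\mathbb R$. With it we associate

$$v_t=-2(1-\alpha)w_t,\qquad r_t=\tfrac2\beta\bigl(w_{t+1}+(\beta-1)w_t\bigr),\qquad s_t=v_t+r_t. \tag{7}$$

A path describes an output symbol whose weight at time $t$ is $e^{-2\Lambda w_t}$. The iteration (1) follows the path if $\mathtt T(q_t)$ gives this symbol the mass $e^{-\Lambda r_t}$. We call $r_t$ the *level* of the time $t$.

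Let $\mathcal W$ be a finite set of paths that is closed under time shifts. We write $v_t(y),r_t(y),s_t(y)$ for the sequences of $y\in\mathcal W$.

**Definition 2.** A function $f:\mathbb Z_N\to\mathbb R$ is a *signal of level $\ell$* if there are $A(0)\in\mathbb R$ and $A(y)\in[-\infty,\infty)$, $y\in\mathcal W$, such that

$$f_\tau=A(0)\vee\max_{y\in\mathcal W}\bigl[A(y)+v_\tau(y)\bigr]\qquad\text{for all }\tau, \tag{8}$$

$$A(y)+s_\tau(y)<f_\tau+\ell\qquad\text{for all }\tau,y. \tag{9}$$

Constants are signals of every level. A signal remains one when $\ell$ is raised or $\mathcal W$ is enlarged. Shifts and pointwise maxima of signals of level $\ell$ are signals of level $\ell$.

**Definition 3.** A time $t$ of a path is *supported* by a signal $f$ of level $r_t$ if $f_0=0$ and

$$s_{t+k}-s_t<f_k\quad\text{for every }k\ne0\text{ with }r_{t+k}\ge r_t. \tag{10}$$

We refer to $k$ as the *lag*.

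**Lemma 4.** Suppose that the time $t$ of $y$ is supported by $f$. Then

$$f'_k=f_k\vee\bigl(v_{t+k}(y)-v_t(y)\bigr)$$

satisfies $f'_0=0$ and is a signal of every level greater than $r_t(y)$. Moreover, there are coefficients $A$ for which the function

$$h(\tau,y')=A(y')+s_\tau(y')-f''_\tau,$$

with $f''$ given by (8), has its unique maximum on $\mathbb Z_N\times\mathcal W$ at $(t,y)$. This maximum equals $r_t(y)$.

*Proof.* By shifting we may assume that $t=0$. Since $f_0=0$, the coefficients of $f$ satisfy $A(y)\le-v_0(y)$. Raise $A(y)$ to $-v_0(y)$. Then (8) gives $f''=f'$, and $h(0,y)=r_0(y)$.

For $y'\ne y$, (9) and $f'\ge f$ give $h(\tau,y')<r_0(y)$. For $\tau\ne0$, we have

$$h(\tau,y)\le r_\tau(y)\wedge\bigl(r_0(y)+s_\tau(y)-s_0(y)-f_\tau\bigr)<r_0(y)$$

by (10). Both claims follow. ∎

**Lemma 5.** Suppose that, for $\beta=2$, every time of every path in $\mathcal W$ is supported and some path has a nonconstant level. Then for every $\beta<2$ sufficiently close to $2$, some finite pair has a nonconstant, strictly positive, periodic orbit of (1).

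*Proof.* For each $x=(t,y)$, take $A_x$ and $h_x$ from Lemma 4. Replace the coefficients equal to $-\infty$ by sufficiently negative reals.

Next, add a large constant to all paths, and adjust the $A_x(y')$ so that $A_x(y')+v_\tau(y')$ is unchanged. This raises all levels and all values of $h_x$ by the same amount. We may therefore assume that all levels are positive.

Now keep the paths and the coefficients fixed and decrease $\beta$ slightly. By (7), $v$ is unchanged, while $r$ and $s$ change continuously. Thus the levels stay positive, some path still has a nonconstant level, and $h_x$ still has its unique maximum at $x$, equal to $r_t(y)$.

Let the output alphabet be $\{0\}\cup\mathcal W$. For large $\Lambda$ and $y\in\mathcal W$, put

$$m_\tau(y)=e^{-\Lambda r_\tau(y)},\qquad m_\tau(0)=1-\sum_{y\in\mathcal W}m_\tau(y),$$

$$\tilde q_\tau(y)=e^{-2\Lambda w_\tau(y)},\qquad \tilde q_\tau(0)=e^{z_\tau}.$$

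Here $z$ is the periodic solution of $z_{\tau+1}=(1-\beta)z_\tau+\beta\ln m_\tau(0)$. Since $|1-\beta|<1$, it exists and tends to zero as $\Lambda\to\infty$. By construction,

$$\tilde q_{\tau+1}=m_\tau^\beta\,\tilde q_\tau^{1-\beta}.$$

Let $q_\tau$ be the normalization of $\tilde q_\tau$. It remains to arrange that $\mathtt T(q_\tau)=m_\tau$ for all $\tau$.

Let the input alphabet be $\{0\}\cup(\mathbb Z_N\times\mathcal W)$. The input $0$ produces the output $0$ with probability one. For any other input $x$, let $W(\cdot|x)\propto e^{\Lambda A_x(\cdot)/\alpha}$. For $y'\in\mathcal W$, (7) and (8) give

$$R(\tau,y';x):=\frac{W^{q_\tau}_\alpha(y'|x)}{m_\tau(y')}=\Theta(1)\,e^{\Lambda h_x(\tau,y')}\qquad(\Lambda\to\infty).$$

The equations $\mathtt T(q_\tau)(y')=m_\tau(y')$ form the square linear system

$$\sum_{x\ne0}R(\tau,y';x)\,p(x)=1 .$$

In the unknowns $p(x)R(x;x)$, the matrix of this system tends to the identity, because each $h_x$ has its unique maximum at $x$. Hence the system has a solution with $p(t,y)=\Theta(e^{-\Lambda r_t(y)})$. These numbers are positive and tend to zero. Give the remaining mass to the input $0$.

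The resulting pair is finite. The distributions $\mathtt T(q_\tau)$ and $m_\tau$ agree on $\mathcal W$, and hence also at $0$. Thus $(q_\tau)$ is a periodic orbit. It is nonconstant because $(m_\tau)$ is nonconstant. ∎

**Lemma 6.** For every $\alpha\in(0,1/2)$, there are $N$ and $\mathcal W$ satisfying the hypothesis of Lemma 5.

Lemmas 5 and 6 complete the proof of Theorem 1. Lemma 6 is proved in Appendix B with three kinds of paths, which support one another in a loop.

- A *tent path* has one time of very low level, which needs no help. It generates a signal that grows linearly with even lags.
- An *alternating path* uses that signal to generate large values at odd lags.
- A chain of *amplifiers* turns the linear growth into large values at short negative even lags. This is what the remaining times of the tent path need.

The total amplification is a product that diverges because $2(1-\alpha)>1$.

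## V. Discussions

The tilted Augustin operator has three distinct ranges of exponents. Monotonicity requires $\beta\le1$ and $\beta(\alpha-1)\le1$. Local convergence holds exactly for $\beta<2/(1\vee\alpha)$. Global convergence on finite alphabets has the same range as local convergence exactly for $\alpha\ge1/2$.

Earlier analyses rely on the decrease of a divergence [3], [4] or on a one-step contraction [5], [6]. Our proof instead bounds the functional $F$ in terms of its values at earlier iterates. Monotonicity of the conditional Rényi divergence is never needed. Among locally safe exponents, the argument breaks down only when the weights in (12) below sum to one or more. This is possible for some $\beta<2$ precisely when $\alpha<1/2$, and Lemma 6 supplies a counterexample for each such order.

Two questions remain. For $\alpha<1/2$, we have not classified the exponents between $1/(1-\alpha)$ and $\beta_0(\alpha)$, and we make no claim about the stability of the periodic orbits. For infinite alphabets and $\beta>1$, we prove the convergence of $\mathtt T(q_t)$ in total variation, but not that of $q_t$.

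## Appendix

### A. Proof of Lemma 3

The hypotheses imply $|a|<1$, $|1-\beta|<1$, and $b>-1$. Write $F_t=F(v_t)$, and note that $F_t\le\|v_t\|_\infty$ and $\|v_0\|_\infty=|1-\alpha|B$. We consider five cases.

*Case 1: $ab\le0$.* Here $|a|+|b|=|1-\beta|$. Thus (3) gives $\|v_t\|_\infty\le|1-\beta|^t\|v_0\|_\infty$.

*Case 2: $a,b>0$ and $\beta\le1$.* Let $g_t=((1-\beta)s_t-v_t)/a$. The last expression in (3) gives

$$g_t=\ln m_t+\frac{v_{t+1}-v_t}a,\qquad g_{t+1}=\ln m_t+(1-\beta)\frac{s_{t+1}-s_t}a .$$

Consequently,

$$\mathbf E[e^{g_{t+1}}]\overset{(a)}\le\mathbf E\bigl[m_te^{(s_{t+1}-s_t)/a}\bigr]^{1-\beta}\overset{(b)}\le\mathbf E[e^{g_t}]^{1-\beta},$$

where $(a)$ is Jensen's inequality and $(b)$ is (6) with $\lambda=1/a$.

Put $\theta=1-\beta(1-a)\in(0,1)$. Then (3) gives $v_{t+1}-\theta s_t=a^2g_t$. By (5) and Jensen's inequality,

$$F_{t+1}\le\theta F_t+a^2\ln\mathbf E[e^{g_t}]\le\theta F_t+a^2(1-\beta)^t\|g_0\|_\infty .$$

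The claim follows because $\|g_0\|_\infty\le2\|v_0\|_\infty/a$.

*Case 3: $a,b>0$ and $\beta>1$.* Two applications of (3) give

$$v_{t+2}=bs_{t+1}+a(\beta-1)s_t+a^2\ln m_t .$$

The two weights sum to $b+a(\beta-1)=1-\beta(1-a)<1$, and $\mathbf E[m_t^{a^2}]\le1$. Hence (5) gives

$$F_{t+2}\le bF_{t+1}+a(\beta-1)F_t .$$

The claim follows by induction, since $F_0,F_1\le2\|v_0\|_\infty$.

*Case 4: $a,b<0$ and $\beta\le1$.* Here $\alpha<1$, and $\mathbf E[e^{u_t}]\le1$ by (2) and Hölder's inequality. Thus $F_t\le\ln\mathbf E[e^{(1-\alpha)u_t}]\le0$.

*Case 5: $a,b<0$ and $\beta>1$.* Unroll $v_{t+1}=|a|v_t-|b|s_t$, and substitute the result into the middle expression in (3). This gives

$$v_{t+1}=\sum_{k=0}^{t-1}\theta_ks_{t-1-k}-(\beta-1)|a|^tv_0+|b|\ln m_t, \tag{11}$$

where $\theta_k=(\beta-1)|b||a|^k$. Since $\beta(1-\alpha)<1$,

$$\sum_{k\ge0}\theta_k=\frac{(\beta-1)(1-\alpha)}\alpha<1. \tag{12}$$

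Also $\mathbf E[m_t^{|b|}]\le1$. Therefore (5) and (11) give

$$F_{t+1}\le\sum_{k=0}^{t-1}\theta_kF_{t-1-k}+(\beta-1)|a|^t\|v_0\|_\infty .$$

Choose $\rho_1\in(|a|,1)$ with $\sum_k\theta_k\rho_1^{-k-2}<1$. The claim follows by induction. ∎

### B. Proof of Lemma 6

Put $\kappa=1-2\alpha\in(0,1)$ and $\gamma=1+\kappa$. For $\beta=2$, (7) becomes

$$r_t=w_t+w_{t+1},\qquad v_t=-\gamma w_t,\qquad s_t=w_{t+1}-\kappa w_t .$$

In particular,

$$s_{t+2}-s_t=\kappa r_t-\gamma r_{t+1}+r_{t+2},\qquad v_{t+2}-v_t=-\gamma(r_{t+1}-r_t). \tag{13}$$

The period $N$ will be even. We write $|t|$ for the distance from $t$ to $0$ in $\mathbb Z_N$.

Fix an integer $J$ with $\kappa(J-1)>10$, and fix $\theta\in(1/\gamma,1)$. For an integer $K$, define

$$G_K=1,\qquad G_n=G_{n+1}\frac{n+1}{n+\theta}\quad(1\le n<K).$$

Since $\theta<1$, we have $G_1\to\infty$ as $K\to\infty$. Fix $K$ so that $G_1>6J+9$.

The remaining parameters are chosen in the following order: an integer $L$, a large even $N$, a large $H$, a large $H'$, and a small $\epsilon>0$. The family $\mathcal W$ consists of all shifts of the paths defined below.

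**Step 1: The tent path.** Let $w=\bar w+\delta$, where $\bar w_t=(-1)^{t+1}(H-|t|)$ and

$$\delta_0=-8,\qquad\delta_{-2j}=J-j,\qquad\delta_{-2j+1}=\kappa(J-j)\qquad(1\le j<J).$$

All other values of $\delta$ are zero. The unperturbed path has

$$\bar r_t=(-1)^t(|t|-|t+1|),\qquad\bar s_t=(-1)^t(\gamma H-|t+1|-\kappa|t|).$$

Thus $|\bar s_{t+k}-\bar s_t|\le\gamma|k|$ for even $k$. Let $\mathcal J=\{-3,-5,\dots,-2J+1\}$. Substitution gives the following facts.

- **(T1)** We have $r_0=-9$, and $r_t\ge-1$ for $t\ne0$. Moreover, $r_{-1}>1$, and $r_t\le1$ for odd $t\notin\mathcal J\cup\{-1\}$.
- **(T2)** We have $v_0=\gamma(H+8)$ and $s_0=\gamma H-1+8\kappa$. For even $t\ne0$, we have $s_t=\bar s_t\le\gamma H-\gamma|t|+1$.
- **(T3)** For odd $t$, the difference $s_t-\bar s_t$ lies in $[-J-8,0]$ if $t=-1$, lies in $[0,J]$ if $t\in\mathcal J$, and is zero otherwise. For $t=-2j-1$ with $j\ge1$, it equals $(J-j)^+-\kappa^2(J-j-1)^+$.

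By (T2), for every even $t\ne0$,

$$s_t<s_0,\qquad v_0-s_t>\gamma|t|+7. \tag{14}$$

For large $H$, (14) holds for odd $t$ as well. In particular, the time $0$ is supported by the zero signal.

Define $f^\circ_k=\gamma|k|+3$ for even $k\ne0$, and $f_k^\circ=0$ otherwise. We claim that $f^\circ$ is a signal of level $-4$.

Set $A(0)=0$. For each even $k\ne0$, take the shift of the tent path that places its time $0$ at $k$. Give it the coefficient $A=f^\circ_k-v_0$. At the time $k$, its term in (8) equals $f^\circ_k$, and (9) holds because $r_0<-4$. At a time $k+i$ with $i\ne0$, (14) gives

$$A+s_i<\gamma|k|-\gamma|i|-4\le f^\circ_{k+i}-4 .$$

Here we used $|k|-|i|\le|k+i|$ for even $i$, and the size of $H$ for odd $i$. Since $r_i\ge-1$, we also have $A+v_i<f^\circ_{k+i}$. This proves (8) and (9). The other times of the tent path are treated in Step 4.

**Step 2: The alternating path.** Let

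$$w_0=-\tfrac12-H',\qquad w_t=-\tfrac32+(-1)^{t+1}(H'-\epsilon t)\quad(1\le t\le N-1).$$

For $1\le t\le N-2$, the level is $-3+\epsilon$ if $t$ is odd and $-3-\epsilon$ if $t$ is even. The times $0$ and $-1$ have level $-2+O(\epsilon N)$. Up to a common additive constant,

$$s_t=(-1)^t\gamma H'+\mathbb 1_{\{t=-1\}}-\kappa\mathbb 1_{\{t=0\}}+O(\epsilon N).$$

At even lags, the differences of $s$ are less than $3$. Starting from an even time, its differences at odd lags are negative. Thus $f^\circ$ supports all even times.

Define

$$f^\bullet_k=f^\circ_k\vee\max_{t\in\{1,3\}}\bigl(v_{t+k}-v_t-2\epsilon\bigr).$$

Then $f^\bullet_0=0$. For odd $k$, at least one of $1+k$ and $3+k$ is nonzero, so

$$f^\bullet_k\ge2\gamma H'-O(\epsilon N). \tag{15}$$

We claim that $f^\bullet$ is a signal of level $-3$. For $t\in\{1,3\}$, condition (9) reads

$$s_{t+k}-s_t-\epsilon<f^\bullet_k .$$

For even $k$, it follows from $f^\bullet\ge f^\circ$. For odd $k$ with $t+k\ne0$, (9) follows from $r_{t+k}<-3$. For $t+k=0$, it follows from (15) and

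$$s_0-s_t\le2\gamma H'-\kappa+O(\epsilon N), \tag{16}$$

provided that $\epsilon N$ is small compared with $\kappa$.

Now let $t$ be any odd time. Its level exceeds $-3$, and $0$ is the only even time whose level can be at least $r_t$. Inequality (16) holds for this $t$ as well. Hence $f^\bullet$ supports $t$.

The tent path and the amplifiers below do not depend on $H'$. We choose $H'$ so that the right side of (15) exceeds the oscillation of $s$ on all of them. For these paths, (10) then holds at all odd lags for every signal $f\ge f^\bullet$.

**Step 3: The amplifiers.** Let $\ell_n=-2+1/n$. For $1\le n<K$, fix $x_n\in(\ell_{n+1},\ell_n)$ and put $g=G_n/\gamma$. The $n$th amplifier has the levels

$$r_t=x_n+g-g\,\mathbb 1_{\{t\in\{0,2,\dots,2n\}\}}+\frac{(-1)^tt}{N^2}+\frac cN\mathbb 1_{\{t\text{ even}\}}$$

for $-N/2<t\le N/2$, where $c=2g(n+1)-1/N$. This choice gives $\sum_t(-1)^tr_t=0$, so there is a path with these levels. We call the times $0,2,\dots,2n$ its *dips*. The term $(-1)^tt/N^2$ breaks ties: it increases along even times and decreases along odd times.

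By (13), up to errors of order $1/N$,

$$s_{t+2}-s_t=\begin{cases}-g,&t=-2,\\-\gamma g,&t=0,2,\dots,2n-2,\\-\kappa g,&t=2n,\\ \gamma g,&t=-1,1,\dots,2n-1,\\0,&\text{otherwise.}\end{cases} \tag{17}$$

Thus the oscillation of $s$ on each parity class is bounded independently of $N$. Choose an integer $L\ge G_1$ that exceeds this bound for all amplifiers. Then $f^\circ$ gives (10) at all even lags with $|k|>2L$. Below, $o(1)$ refers to $N\to\infty$ with $J$, $K$, and $L$ fixed.

We construct signals $f^{(n)}\ge f^\bullet$ of level $\ell_n$, for $n=K,\dots,1$, satisfying $f^{(n)}_0=0$ and

$$f^{(n)}_{-2j}\ge G_n(j\wedge n)-o(1)\qquad(1\le j\le L). \tag{18}$$

We start with $f^{(K)}=f^\bullet$. Given $f^{(n+1)}$, we first show that it supports every time $t$ of the $n$th amplifier. All levels of this path exceed $\ell_{n+1}$, and only even lags with $0<|k|\le2L$ remain to be checked.

By (17), $s_{t+k}-s_t\le o(1)<3$ except in two situations. In both, $t$ and $t+k$ lie within a bounded distance of $0$.

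- *The time $t$ is odd and $k>0$.* Then $r_{t+k}<r_t$, so (10) imposes no condition.
- *The time $t$ is even and $k<0$.* Then again $r_{t+k}<r_t$, unless $t$ is a dip and $t+k\le-2$.

In the remaining case, write $t=2i$ and $k=-2j$, with $0\le i\le n$ and $j\ge i+1$. By (17),

$$s_{t+k}-s_t=G_n(i+1/\gamma)+o(1).$$

On the other hand,

$$\frac{i+1/\gamma}{i+1}\le\frac{n+1/\gamma}{n+1}<\frac{n+\theta}{n+1}=\frac{G_{n+1}}{G_n}.$$

Hence $G_n(i+1/\gamma)<G_{n+1}(i+1)$. Now (18) for $n+1$ gives (10) when $N$ is large.

Apply Lemma 4 at the last dip $t=2n$, whose level is less than $\ell_n$. It gives the signal

$$f^{(n)}_k=f^{(n+1)}_k\vee(v_{2n+k}-v_{2n})$$

of level $\ell_n$. By (13), $v_{2n-2j}-v_{2n}=\gamma g(j\wedge n)+o(1)$ for $1\le j\le L$. This proves (18).

In particular, $f=f^{(1)}$ is a signal of level $-1$ with $f\ge f^\bullet$ and

$$f_{-2j}>6J+8\qquad(1\le j\le L). \tag{19}$$

**Step 4: Closing the loop.** We show that $f$ supports every time $t\ne0$ of the tent path. Its level is admissible by (T1). Write $\tau=t+k$. Odd lags were settled in Step 2, and $\tau=0$ imposes no condition because $r_0<r_t$.

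If $t$ and $\tau$ are even and nonzero, then $s_\tau-s_t\le\gamma|k|<f_k$ by (T2).

Suppose that $t$ and $\tau$ are odd and $\tau\notin\mathcal J$. If $t=-1$, then $r_\tau<r_t$ by (T1). If $t\ne-1$, then (T3) gives

$$s_\tau-s_t\le\bar s_\tau-\bar s_t\le\gamma|k|<f_k .$$

Finally, suppose that $t$ is odd and $\tau\in\mathcal J$. We have $\bar s_\tau\le-\gamma H+4J$ and $\bar s_t\ge-\gamma H$. Thus (T3) gives

$$s_\tau-s_t\le6J+8 .$$

If $|k|>6J+8$, then (10) follows from $f\ge f^\circ$. If $-(6J+8)\le k<0$, it follows from (19). If $0<k\le6J+8$, then $t<\tau\le-3$. From one odd time to the next in this interval, $\bar s$ falls by $2\gamma$, while $s-\bar s$ rises by at most $1$ by (T3). Hence $s_\tau<s_t$, and (10) holds.

Every time of every path is now supported, and the tent path has a nonconstant level. ∎
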